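# A short proof of the error estimate for simultaneous approximation by neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Cao estimated the error with which a feed-forward neural network (FNN) with $n$ neurons approximates a smooth multivariate function together with its derivatives. The difficult ingredient of their estimate is a multivariate Jackson theorem for simultaneous approximation. This paper gives a short, self-contained proof of the estimate, including that ingredient. The Taylor polynomials of the function are joined by a polynomial partition of unity, obtained by smoothing indicator functions, and Leibniz' rule then bounds all derivatives at once. No extension theorem, kernel with vanishing moments or ridge decomposition is needed. The estimate is obtained on the whole closed cube, and the same proof applies to arbitrary compact sets.

## 1. Introduction

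We begin with notation. Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. For $X=(x_1,\dots,x_d)\in\mathbb R^d$, let $\|X\|$ be the Euclidean norm. For multi-indices $\alpha,\beta\in\mathbb N_0^d$, the symbols $|\alpha|$, $\alpha!$, $\binom\alpha\beta$, $X^\alpha$ and $D^\alpha$ have their usual meaning, and $\beta\le\alpha$ is understood coordinatewise. The polynomials of total degree at most $s$ form a space $\Pi_d^s$ of dimension $\binom{s+d}{d}$.

Throughout, $K\subset\mathbb R^d$ is a nonempty compact set and $\|\cdot\|_{C(K)}$ is the maximum norm. Unless stated otherwise, $C$ denotes positive constants depending only on $d$, $k$ and the diameter of $K$.

The modulus of continuity of $g\in C(K)$ is
$$\omega(g,\delta)=\sup\{|g(X)-g(Y)|:\ X,Y\in K,\ \|X-Y\|\le\delta\}.$$
For $f\in C^k([a,b]^d)$ we put
$$\omega_k(f,\delta)=\max_{|\beta|=k}\omega(D^\beta f,\delta).$$

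Given an activation function $\varphi$, let $\mathcal N_{\varphi,n}$ be the set of FNNs
$$N(X)=\sum_{j=1}^n c_j\varphi(W_j\cdot X+b_j),\qquad W_j\in\mathbb R^d,\quad b_j,c_j\in\mathbb R. \tag{1}$$

The density of such networks in $C(K)$ was studied by Cybenko [1] and Leshno et al. [2], among others. Hornik et al. [3] and Li [4] proved density theorems which include derivatives. On the quantitative side, Mhaskar [5] obtained the order $n^{-k/d}$ for functions with $k$ derivatives (see also the survey [6]), and Attali and Pagès [7] gave a rate for simultaneous approximation. Recently Li, Mao and Xu [8] and Fu and Wang [9] obtained sharp rates in $L^2$ Sobolev norms, with control of the inner parameters, for certain analytic or sigmoidal activations.

The subject of this paper is the main theorem of Xie and Cao [10, Theorem 3.2].

*Suppose that $\varphi\in C^n([a,b])$ and that $\varphi^{(\nu)}(t_0)\ne0$, $\nu=0,\dots,n$, at some $t_0\in(a,b)$. Let $k\le n$ and $f\in C^k([a,b]^d)\setminus\Pi_d^k$. Then some $N\in\mathcal N_{\varphi,n}$ satisfies*
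$$\|D^\alpha f-D^\alpha N\|_{C([a+h,b-h]^d)}=O\Big(n^{-(k-|\alpha|)/d}\,\omega_k\big(f,n^{-1/d}\big)\Big) \tag{2}$$
*for all $|\alpha|\le k$ and $0<h<(b-a)/2$, with an implied constant independent of $n$.*

We have made two conventions explicit. The modulus is the largest over $|\beta|=k$, and the case $f\in\Pi_d^k$, in which the right side vanishes, is set apart. Both are necessary (Remark 2).

The proof in [10] has two steps. The first approximates a polynomial by a network, using ridge decompositions and a descent on the degree. Mhaskar's finite differences [5] do this more quickly, and we use them; see [11] for a version with derivatives.

The second step approximates $f$ and its derivatives by one polynomial, and the difficulty lies here. In [10] a univariate theorem is quoted, and its extension to $d>1$ is asserted without details. A multivariate theorem of this kind was proved by Bagby, Bos and Levenberg [12]. Combining [5] with such a theorem is the shortest earlier route to (2) known to us.

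The usual proofs of the second step convolve $f$ with a kernel which reproduces polynomials of low degree, or use higher differences to the same effect. One way is to extend $f$ to $\mathbb R^d$ with control of its modulus of continuity, convolve, and then truncate the power series of the resulting entire function. Another is to make $f$ periodic by a cosine substitution, carry its derivatives and their moduli through the substitution, and carry the error estimates back.

We avoid these operations by never convolving, extending or transforming $f$. We take
$$P=\sum_Y p_Y\,T_Y,$$
where the $T_Y$ are finitely many Taylor polynomials of $f$ and the $p_Y$ are polynomials with sum $1$, independent of $f$. The order of approximation comes from the $T_Y$. The $p_Y$ therefore only have to be localized, which follows from the decay of one Schwartz function. Besides being short, this argument gives (2) with $h=0$, and with a constant independent of $f$ and $\varphi$ as soon as $n\ge\binom{k+d}{d}$.

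The ideas behind this formula have a history. Joining Taylor polynomials by a partition of unity is due to Whitney [13]. Kirov [14] put Taylor polynomials in place of function values in the Bernstein operator. Local polynomials are also joined in [11,15], by networks with several hidden layers. Closest to our argument are the polynomial partitions of unity which Dai and Prymak [16, Theorem 1.12], following Dzyadyk and Konovalov, use to prove Jackson inequalities on $C^2$ domains. Their partitions resolve the boundary and take much more work to construct. The cosine substitution and the smooth frequency cutoff used below are classical. Our contribution is the brief construction in Lemma 3.1, with bounds for derivatives on any compact set, and the resulting proof of (2). The order of approximation in Theorem 3.1 is not new.

Section 2 passes from polynomials to networks. Section 3 constructs $P$ and proves the error estimates.

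## 2. Simultaneous approximation of polynomials by FNNs

The following theorem uses the finite differences of [5].

**Theorem 2.1.** *Suppose that $\varphi$ is of class $C^s$ near $t_0$ and that $\varphi^{(\nu)}(t_0)\ne0$ for $\nu=0,\dots,s$. For every $P\in\Pi_d^s$ and $\varepsilon>0$ there is a network*
$$N(X)=\sum_{j\in\mathbb N_0^d,\ |j|\le s}c_j\,\varphi(t_0+\eta\,j\cdot X), \tag{3}$$
*with $\binom{s+d}{d}$ neurons, such that $\|D^\alpha P-D^\alpha N\|_{C(K)}<\varepsilon$ for all $|\alpha|\le s$.*

**Proof.** Consider a monomial $Z^\gamma=z_{i_1}\cdots z_{i_r}$ of degree $r\le s$. Applying the identity $g(t+z)-g(t)=z\int_0^1g'(t+uz)\,du$ once for each factor, we get for small $Z$
$$G_\gamma(Z):=\sum_{j\le\gamma}(-1)^{|\gamma-j|}\binom\gamma j\varphi(t_0+j\cdot Z)
=Z^\gamma\int_{[0,1]^r}\varphi^{(r)}(t_0+u_1z_{i_1}+\dots+u_rz_{i_r})\,du. \tag{4}$$
For $r=0$ both sides mean $\varphi(t_0)$.

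Thus $R(Z)=G_\gamma(Z)/\varphi^{(r)}(t_0)-Z^\gamma$ is of class $C^s$ near $0$ and is $o(\|Z\|^r)$. Its Taylor polynomial of degree $r$ at $0$ therefore vanishes, so $D^\alpha R(Z)=o(\|Z\|^{r-|\alpha|})$ for $|\alpha|\le r$. For $r<|\alpha|\le s$, the derivative $D^\alpha R$ is bounded near $0$. In both cases
$$D^\alpha\left[\frac{G_\gamma(\eta X)}{\eta^r\varphi^{(r)}(t_0)}-X^\gamma\right]=\eta^{|\alpha|-r}(D^\alpha R)(\eta X)\longrightarrow0\qquad(\eta\to0^+)$$
uniformly on $K$. If $P=\sum_\gamma a_\gamma X^\gamma$, take
$$N(X)=\sum_{|\gamma|\le s}a_\gamma\frac{G_\gamma(\eta X)}{\eta^{|\gamma|}\varphi^{(|\gamma|)}(t_0)}$$
with $\eta$ small. By (4), this network has the form (3). □

## 3. Errors of simultaneous approximation of smooth functions by FNNs

We first record the property of $f$ on which the estimates rest. Write
$$T_Y(X)=\sum_{|\beta|\le k}\frac{D^\beta f(Y)}{\beta!}(X-Y)^\beta .$$
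We need a function $\Omega:[0,\infty)\to[0,\infty)$ such that
$$|D^\beta f(X)-D^\beta T_Y(X)|\le\|X-Y\|^{k-|\beta|}\,\Omega(\|X-Y\|),\qquad X,Y\in K,\ |\beta|\le k, \tag{5}$$
$$\Omega(\lambda\delta)\le(1+\lambda)\,\Omega(\delta),\qquad\lambda,\delta\ge0. \tag{6}$$
On a general compact set, the $D^\beta f$ may stand for any family of continuous functions satisfying (5), as in Whitney's definition of smoothness [13].

For $K=[a,b]^d$ and $f\in C^k(K)$, both conditions hold with $\Omega=d^k\omega_k(f,\cdot)$. Indeed, Taylor's formula gives a point $Z$ on the segment from $Y$ to $X$ with
$$D^\beta f(X)-D^\beta T_Y(X)=\sum_{|\gamma|=k-|\beta|}\frac{(X-Y)^\gamma}{\gamma!}\big(D^{\beta+\gamma}f(Z)-D^{\beta+\gamma}f(Y)\big).$$
The sum has at most $d^k$ terms, which gives (5). Dividing a segment into $\lfloor\lambda\rfloor+1$ equal parts gives (6).

Next we construct the partition of unity.

**Lemma 3.1.** *For $k\in\mathbb N_0$ and $m\in\mathbb N$ there are a finite set $F\subset K$ and polynomials $p_Y\in\Pi_d^{m-1}$, $Y\in F$, such that $\sum_{Y\in F}p_Y\equiv1$ and*
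$$\sum_{Y\in F}(1+m\|X-Y\|)^{k+1}\,|D^\gamma p_Y(X)|\le Cm^{|\gamma|},\qquad X\in K,\ |\gamma|\le k. \tag{7}$$

**Proof.** A translation and a dilation change only the constant in (7), so we assume $K\subset[-\frac12,\frac12]^d$. Below, $\cos$ and $\arccos$ act coordinatewise.

Choose a finite set $F\subset K$ such that every point of $K$ is within $1/m$ of $F$. Divide $\mathbb R^d$ into Borel sets $E_Y$, $Y\in F$, by putting $t$ in $E_Y$ when $Y$ is the point of $F$ nearest to $\cos t$. Ties are decided by a fixed ordering of $F$.

Fix a real function $\chi\in C^\infty(\mathbb R^d)$, even in each variable, with $\chi(0)=1$ and with $\chi(\xi)=0$ for $|\xi_1|+\dots+|\xi_d|\ge1$. Let $\kappa$ be the Schwartz function with $\int\kappa(u)e^{-i\xi\cdot u}du=\chi(\xi)$. It is real and even in each variable. Define
$$q_Y(\theta)=\int_{E_Y}m^d\kappa\big(m(\theta-t)\big)\,dt. \tag{8}$$
Then $\sum_Yq_Y=\chi(0)=1$.

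Like the indicator function of $E_Y$, the continuous function $q_Y$ is even and $2\pi$-periodic in each variable. Its $\nu$th Fourier coefficient is $\chi(\nu/m)$ times that of the indicator function. Hence $q_Y$ is a linear combination of the products $\cos\nu_1\theta_1\cdots\cos\nu_d\theta_d$ with $\nu\in\mathbb N_0^d$ and $|\nu|\le m-1$. It follows that $q_Y(\theta)=p_Y(\cos\theta)$ with $p_Y\in\Pi_d^{m-1}$, and that $\sum_Yp_Y\equiv1$.

To prove (7), put $\rho=1+m\|\arccos X-t\|$. If $X\in K$ and $t\in E_Y$, then $\|\cos t-Y\|\le\|\cos t-X\|+1/m$ by the choice of $F$ and $E_Y$. Since $\|X-\cos t\|\le\|\arccos X-t\|$, we obtain
$$1+m\|X-Y\|\le2\rho. \tag{9}$$

Every derivative of $\arccos$ is bounded on $[-\frac34,\frac34]$, and every derivative of $\kappa$ decreases rapidly. In the chain rule, each differentiation contributes at most one factor $m$. Therefore
$$\big|D_X^\gamma\,\kappa\big(m(\arccos X-t)\big)\big|\le Cm^{|\gamma|}\rho^{-(k+d+2)},\qquad X\in[-\tfrac34,\tfrac34]^d,\ |\gamma|\le k. \tag{10}$$
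In particular, $p_Y(X)=q_Y(\arccos X)$ may be differentiated under the integral sign in (8). By (9) and (10), the left side of (7) is at most
$$Cm^{|\gamma|}\sum_{Y\in F}\int_{E_Y}\frac{m^d\,dt}{\rho^{d+1}}=Cm^{|\gamma|}\int_{\mathbb R^d}\frac{du}{(1+\|u\|)^{d+1}},$$
and the last integral is finite. □

The polynomial estimate now follows from Leibniz' rule.

**Theorem 3.1.** *Suppose that (5) and (6) hold, and let $m\in\mathbb N$. Then the polynomial $P=\sum_{Y\in F}p_YT_Y\in\Pi_d^{m+k-1}$ satisfies*
$$\|D^\alpha f-D^\alpha P\|_{C(K)}\le Cm^{-(k-|\alpha|)}\,\Omega(1/m),\qquad|\alpha|\le k. \tag{11}$$

**Proof.** We have $\sum_Yp_Y\equiv1$, and so $\sum_YD^\gamma p_Y\equiv0$ for $\gamma\ne0$. Thus, on $K$,
$$D^\alpha f-D^\alpha P=\sum_{\beta\le\alpha}\binom\alpha\beta\sum_{Y\in F}\big(D^\beta f-D^\beta T_Y\big)\,D^{\alpha-\beta}p_Y .$$
By (5), and by (6) with $\lambda=m\|X-Y\|$ and $\delta=1/m$,
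$$|D^\beta f(X)-D^\beta T_Y(X)|\le m^{|\beta|-k}(1+m\|X-Y\|)^{k+1}\,\Omega(1/m).$$
Hence (7) bounds each inner sum by $Cm^{|\beta|-k}m^{|\alpha|-|\beta|}\Omega(1/m)$, which gives (11). □

We come to the main theorem.

**Theorem 3.2.** *Suppose that $\varphi\in C^n([a,b])$ and that $\varphi^{(\nu)}(t_0)\ne0$, $\nu=0,\dots,n$, at some $t_0\in(a,b)$. Let $K=[a,b]^d$ and $f\in C^k(K)\setminus\Pi_d^k$. Then there is $N\in\mathcal N_{\varphi,n}$ such that*
$$\|D^\alpha f-D^\alpha N\|_{C(K)}\le Cn^{-(k-|\alpha|)/d}\,\omega_k\big(f,n^{-1/d}\big),\qquad|\alpha|\le k. \tag{12}$$
*For $n\ge\binom{k+d}{d}$ the constant depends only on $d$, $k$ and $b-a$. For the finitely many smaller $n$ it may also depend on $f$.*

*If instead $f\in\Pi_d^k$ and $n\ge\binom{k+d}{d}$, the errors on the left of (12) can be made arbitrarily small simultaneously.*

**Proof.** Put $\Omega=d^k\omega_k(f,\cdot)$, and first let $n\ge\binom{k+d}{d}$. Let $s$ be the largest integer with $\binom{s+d}{d}\le n$. Then $k\le s<n$. With $m=s-k+1\ge1$ we have
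$$n<\binom{s+1+d}{d}\le(s+2)^d\le\big((k+2)m\big)^d .$$
Hence $1/m\le(k+2)n^{-1/d}$, and (6) gives $\Omega(1/m)\le(k+3)\Omega(n^{-1/d})$.

Take $P\in\Pi_d^s$ from Theorem 3.1 and apply Theorem 2.1 to it. For each $\varepsilon>0$ we obtain $N\in\mathcal N_{\varphi,n}$ with
$$\|D^\alpha f-D^\alpha N\|_{C(K)}\le Cn^{-(k-|\alpha|)/d}\,\Omega\big(n^{-1/d}\big)+\varepsilon,\qquad|\alpha|\le k. \tag{13}$$

If $f\in\Pi_d^k$, then $\Omega\equiv0$, and (13) is the last assertion. Otherwise $\Omega\not\equiv0$, so (6) shows that $\Omega(\delta)>0$ for every $\delta>0$. The choice $\varepsilon=n^{-k/d}\Omega(n^{-1/d})$ then gives (12). For the finitely many $n<\binom{k+d}{d}$, take $N=0$ and enlarge the constant, which is possible because $\Omega(n^{-1/d})>0$. □

Restricting (12) to $[a+h,b-h]^d$ gives (2), with one network and one constant for all $h$.

**Theorem 3.3.** *Suppose that $\varphi$ is as in Theorem 3.2, that $K\subset\mathbb R^d$ is any nonempty compact set, and that (5) and (6) hold with $\Omega\not\equiv0$. Then there is $N\in\mathcal N_{\varphi,n}$ such that*
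$$\|D^\alpha f-D^\alpha N\|_{C(K)}=O\Big(n^{-(k-|\alpha|)/d}\,\Omega\big(n^{-1/d}\big)\Big),\qquad|\alpha|\le k.$$

**Proof.** Theorems 2.1 and 3.1 hold on every compact set, so (13) holds with the given $\Omega$. Choose $\varepsilon$ and treat the small values of $n$ as before. □

**Remark 1.** If $f$ is of class $C^k$ on a cube containing $K$, we may take $\Omega=d^k\omega_k(f,\cdot)$ with the modulus on that cube. This gives Theorem 3.3 of [10] in the sense in which it is proved there.

It is also enough that $f$ be of class $C^k$ on an open set $U\supset K$, and that the moduli of continuity on $U$ of its derivatives of order $k$ be bounded by some $\Omega_0\not\equiv0$ satisfying (6). To see this, fix $r>0$ smaller than the distance from $K$ to the complement of $U$. For $\|X-Y\|\le r$, Taylor's formula applies as above. For $\|X-Y\|>r$, the left side of (5) is bounded, and $\Omega_0(\|X-Y\|)\ge\Omega_0(r)/2>0$. So (5) holds with a constant multiple of $\Omega_0$. In particular, if the derivatives of order $k$ are Lipschitz near $K$, then
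$$\|D^\alpha f-D^\alpha N\|_{C(K)}=O\big(n^{-(k+1-|\alpha|)/d}\big),\qquad|\alpha|\le k.$$
This is the rate announced in the introduction of [10].

**Remark 2.** The following examples, which the proofs do not use, show that the qualifications in our statements are needed. Take $\varphi(t)=e^t$ and $k=1$.

(a) On a line segment, a network is a real exponential sum, and so is never a nonconstant polynomial. The function $f=x_1$ therefore shows that $\Pi_d^k$ must be set apart in (2). The function $f=x_1^2$, with $d=2$ and $\beta=(0,1)$, shows that $\omega_k$ cannot be replaced by the modulus of an arbitrary single derivative $D^\beta f$.

(b) For small $n$ the constant must be allowed to depend on $f$. Let $d=n=1$ and $f(x)=x+\lambda x^2$ on $[-1,1]$, with $0<\lambda<\frac12$. A single neuron does not change sign, so its error is at least $\frac12$. On the other hand, $\omega_1(f,1)=2\lambda$.

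(c) On a general compact set, the modulus of $f'$ on $K$ alone does not control the error. Let $g(x)=x^6\cos(x^{-4})$ with $g(0)=0$, so that $g\in C^1(\mathbb R)$. Put $K=\{x\in[0,1]:g'(x)=0\}$ and $f=g+x^2$. Then $f'=2x$ is Lipschitz on $K$. The successive extrema of $g$ give points $y_1>y_2>\cdots$ of $K$ with $(-1)^jg(y_j)\ge(j\pi)^{-3/2}$.

Suppose that $\|f-N\|_{C(K)}<((n+4)\pi)^{-3/2}$ for some $N\in\mathcal N_{\varphi,n}$. Then $N-x^2$ has at least $n+3$ zeros, and $N'''$ has at least $n$. A real exponential sum with at most $n$ terms and $n$ distinct zeros vanishes identically. So $N$ is constant and $N-x^2$ has at most two zeros, a contradiction. The error is therefore not $O(n^{-2})$, and a condition such as (5) is necessary.
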